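# A Reflection Proof of the Convergence Bound for Convex Combinations of Compressed Sensing Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bapat and Chakraborty proved an error bound for a scheme that recovers a $K$-sparse signal by taking a convex combination of the outputs of several algorithms, thresholding it, solving a least squares problem and pruning the solution. The bound assumes that the restricted isometry constant satisfies $\delta_{3K}<1$ and that each participating algorithm obeys a one-step error inequality at every iteration, the first included. We give a short, self-contained proof under the same assumptions and with no loss in the constants. The least squares stage is handled by reflecting one vector through the minimizer. This replaces the normal equations, two auxiliary restricted isometry estimates and the quadratic inequality on which the earlier analysis rests. All that is used about the sensing matrix is the definition of its restricted isometry constants.**

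***Index Terms*—Compressed sensing, Algorithm fusion, Restricted isometry property, Least squares, Reflection.**

## I. Introduction

Compressed sensing (CS) seeks a vector $\mathbf x\in\mathbb R^N$ with at most $K$ nonzero entries from data $\mathbf y=\mathbf A\mathbf x+\mathbf e$, where $\mathbf A\in\mathbb R^{m\times N}$ is known and $\mathbf e$ is noise. Iterative methods such as iterative hard thresholding [1], CoSaMP [2] and hard thresholding pursuit [3] are usually analyzed under the restricted isometry property (RIP). The typical conclusion is that one iteration turns an estimate $\mathbf x^n$ into an estimate $\mathbf s^n$ with

$$\|\mathbf s^n-\mathbf x\|_2\le\alpha\|\mathbf x^n-\mathbf x\|_2+\beta\|\mathbf e\|_2. \tag{1}$$

Several such methods can be run together. The fusion schemes of [4], [5] merge the supports that the methods return. Bapat and Chakraborty [6] average the estimates themselves, in a scheme named Convex Combination of Compressed Sensing Algorithms (CCCSA). Their main result [6, Theorem 4.1] bounds the error of CCCSA when all participants satisfy (1) and $\delta_{3K}<1$.

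The proof in [6], the only one known to us, imports two lemmas. The first concerns hard thresholding [3], [7]. The second, which takes more work, concerns the least squares (LS) or pursuit step [3], [8]. Versions of the LS lemma are proved in [9], [10], and it is still in use in recent work [11]. Its proof passes through the normal equations and several consequences of the RIP to an inequality with the error on both sides, which must then be solved.

**Main Contributions:** We prove the theorem of [6] in full, without the LS lemma and without quoting any other result. The LS solution is written as the midpoint of a known vector and its mirror image. These two vectors have equal residuals, so the definition of the RIP bounds the error directly.

The stage-by-stage outline of the proof is that of [6], and the thresholding estimate is a condensed form of Foucart's argument [3] (see also [7, Lemma 3.3]). The geometry behind the reflection is classical, and a related midpoint device underlies the hypercircle method of Prager and Synge [12]. Our contribution is its application to the pursuit step, which we have not seen elsewhere.

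## II. Notations

Throughout, $\mathbf x$ is $K$-sparse, $S=\operatorname{supp}(\mathbf x)$ and $\mathbf y=\mathbf A\mathbf x+\mathbf e$. For an index set $T$ with complement $\overline T$, the vector $\mathbf z_T\in\mathbb R^N$ agrees with $\mathbf z$ on $T$ and is zero elsewhere. The hard thresholding operator $H_k$ keeps $k$ entries of largest magnitude and zeroes the rest, with ties broken arbitrarily. The *LS fit of $\mathbf y$ on $U$* is the minimizer of $\|\mathbf y-\mathbf A\mathbf z\|_2$ over vectors $\mathbf z$ supported in $U$. One iteration of the $i$-th participating algorithm, started at $\mathbf z$, returns $Algo_i(\mathbf y,\mathbf A,\mathbf z)$.

## III. The CCCSA Algorithm

Table 1 describes the scheme. The weights are drawn at random in [6], but the analysis holds for every choice of them.

**Table 1: The CCCSA algorithm of [6]**

> **Input:** $\mathbf A$, $\mathbf y$, $K$, $\mathbf x^0$. For $n=0,1,2,\dots$:
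>
> 1. $\mathbf s_i^n=Algo_i(\mathbf y,\mathbf A,\mathbf x^n)$ for $i=1,\dots,L$.
> 2. $\mathbf v^n=\sum_i c_i^n\mathbf s_i^n$, where $c_i^n\ge0$ and $\sum_i c_i^n=1$.
> 3. $U^n=\operatorname{supp}(H_{2K}(\mathbf v^n))$.
> 4. $\tilde{\mathbf x}^{n+1}$ is the LS fit of $\mathbf y$ on $U^n$.
> 5. $\mathbf x^{n+1}=H_K(\tilde{\mathbf x}^{n+1})$.

The pseudo-code in [6] lists the vectors $\mathbf s_i^0$ as inputs. The proof there applies (1) to them as outputs of step 1, and we follow that convention. Some such condition is necessary: with $\mathbf x^0=\mathbf s_i^0=\mathbf 0$ one gets $\mathbf x^1=\mathbf 0$, so the first iteration cannot reduce the error. For arbitrary $\mathbf s_i^0$, the theorem below applies with $\mathbf x^1$ as the starting point.

## IV. Convergence Analysis

We need one definition and two short lemmas.

**Definition 4.1** ([13]). *The restricted isometry constant $\delta_k$ of $\mathbf A$ is the least $\delta\ge0$ for which every $k$-sparse $\mathbf z$ satisfies*

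$$\sqrt{1-\delta}\,\|\mathbf z\|_2\le\|\mathbf A\mathbf z\|_2\le\sqrt{1+\delta}\,\|\mathbf z\|_2. \tag{2}$$

From now on we assume $\delta:=\delta_{3K}<1$ and put $\rho:=1/\sqrt{1-\delta^2}$.

**Lemma 4.1.** *If $\mathbf z\in\mathbb R^N$, $k\ge K$ and $T=\operatorname{supp}(H_k(\mathbf z))$, then $\|\mathbf x_{\overline T}\|_2\le\sqrt2\,\|\mathbf z-\mathbf x\|_2$.*

*Proof.* Since $|S|\le k$, the choice of $T$ gives $\|\mathbf z_{\overline T}\|_2\le\|\mathbf z_{\overline S}\|_2$. Restricting $\mathbf x=(\mathbf x-\mathbf z_S)+\mathbf z_S$ to $\overline T$, we get

$$\|\mathbf x_{\overline T}\|_2\le\|\mathbf x-\mathbf z_S\|_2+\|\mathbf z_{\overline T}\|_2\le\|(\mathbf z-\mathbf x)_S\|_2+\|(\mathbf z-\mathbf x)_{\overline S}\|_2\le\sqrt2\,\|\mathbf z-\mathbf x\|_2.\qquad\blacksquare$$

**Lemma 4.2** (Reflection). *If $|U|\le2K$, the LS fit $\tilde{\mathbf x}$ of $\mathbf y$ on $U$ satisfies*

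$$\|\tilde{\mathbf x}-\mathbf x\|_2\le\sqrt{\tfrac32}\,\rho\,\|\mathbf x_{\overline U}\|_2+\frac{\|\mathbf e\|_2}{\sqrt{1-\delta}}. \tag{3}$$

*Proof.* Let $\mathbf w=2\tilde{\mathbf x}-\mathbf x_U$ be the mirror image of $\mathbf x_U$ through $\tilde{\mathbf x}$. On the vectors supported in $U$, the squared residual is a quadratic function minimized at $\tilde{\mathbf x}$. A quadratic is symmetric about its minimizer, so

$$\|\mathbf y-\mathbf A\mathbf w\|_2=\|\mathbf y-\mathbf A\mathbf x_U\|_2=\|\mathbf A\mathbf x_{\overline U}+\mathbf e\|_2.$$

The vector $\mathbf w-\mathbf x$ is $3K$-sparse. Hence (2) and the triangle inequality give

$$\sqrt{1-\delta}\,\|\mathbf w-\mathbf x\|_2\le\|\mathbf y-\mathbf A\mathbf w\|_2+\|\mathbf e\|_2\le\sqrt{1+\delta}\,\|\mathbf x_{\overline U}\|_2+2\|\mathbf e\|_2. \tag{4}$$

Since $\tilde{\mathbf x}$ is the midpoint of $\mathbf x_U$ and $\mathbf w$,

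$$\|\tilde{\mathbf x}-\mathbf x\|_2\le\frac{\|\mathbf x_{\overline U}\|_2+\|\mathbf w-\mathbf x\|_2}{2}\le\frac{\rho}{2}\left(\sqrt{1-\delta^2}+1+\delta\right)\|\mathbf x_{\overline U}\|_2+\frac{\|\mathbf e\|_2}{\sqrt{1-\delta}}.$$

The squares of the three terms in parentheses add up to $2$, so the terms add up to at most $\sqrt6$ by the Cauchy–Schwarz inequality. ∎

We can now prove the main theorem of [6].

**Theorem 4.1.** *Suppose that $\delta_{3K}<1$ and that, for every $n\ge0$, the output $\mathbf s_i^n$ of the $i$-th algorithm satisfies (1) with constants $\alpha_i,\beta_i\ge0$. Set*

$$\tau=3\rho\max_i\alpha_i,\qquad \gamma'=3\rho\max_i\beta_i+\sqrt3\,\gamma,\qquad \gamma=\frac{\sqrt{1+\delta_{2K}}}{1-\delta_{3K}}.$$

*Then, for every $n\ge0$,*

$$\|\mathbf x^{n+1}-\mathbf x\|_2\le\tau^{n+1}\|\mathbf x^0-\mathbf x\|_2+\gamma'\,\frac{1-\tau^{n+1}}{1-\tau}\,\|\mathbf e\|_2, \tag{5}$$

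*where the quotient means $n+1$ if $\tau=1$.*

*Proof.* Let $T=\operatorname{supp}(\mathbf x^{n+1})$. By Lemma 4.1 with $k=K$,

$$\|\mathbf x^{n+1}-\mathbf x\|_2^2=\|(\tilde{\mathbf x}^{n+1}-\mathbf x)_T\|_2^2+\|\mathbf x_{\overline T}\|_2^2\le3\|\tilde{\mathbf x}^{n+1}-\mathbf x\|_2^2.$$

Apply Lemma 4.2, noting that $1/\sqrt{1-\delta}\le\gamma$, and then Lemma 4.1 with $k=2K$:

$$\begin{aligned}\|\mathbf x^{n+1}-\mathbf x\|_2&\le\tfrac{3}{\sqrt2}\,\rho\,\|\mathbf x_{\overline{U^n}}\|_2+\sqrt3\,\gamma\|\mathbf e\|_2\\&\le3\rho\,\|\mathbf v^n-\mathbf x\|_2+\sqrt3\,\gamma\|\mathbf e\|_2.\end{aligned} \tag{6}$$

By (1), every $\mathbf s_i^n$ lies in the closed ball about $\mathbf x$ of radius $(\max_i\alpha_i)\|\mathbf x^n-\mathbf x\|_2+(\max_i\beta_i)\|\mathbf e\|_2$. Their convex combination $\mathbf v^n$ lies in the same ball. Thus (6) gives

$$\|\mathbf x^{n+1}-\mathbf x\|_2\le\tau\|\mathbf x^n-\mathbf x\|_2+\gamma'\|\mathbf e\|_2,$$

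and (5) follows by induction. ∎

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, if $\mathbf e=\mathbf 0$ and $\max_i\alpha_i<\frac13\sqrt{1-\delta_{3K}^2}$, then $\mathbf x^n\to\mathbf x$ geometrically.*

*Proof.* The condition says that $\tau<1$ in (5). ∎

**Remark 4.1.** Our $\gamma$ is the constant $\gamma_{K,2K}$ defined in [6, Lemma 4.2]. Inside the proof in [6], that constant is written out as $\sqrt{1+\delta_K}/(1-\delta_{2K})$, apparently through a slip in the indices. The theorem holds with this smaller value too.

Indeed, the LS fit on a fixed $U$ is linear in the data, so $\tilde{\mathbf x}=\mathbf p+\mathbf q$, where $\mathbf p$ and $\mathbf q$ are the fits of $\mathbf A\mathbf x$ and $\mathbf e$. The noiseless case of (3) bounds $\|\mathbf p-\mathbf x\|_2$. Since $\mathbf A\mathbf q$ is an orthogonal projection of $\mathbf e$, we have $\sqrt{1-\delta_{2K}}\,\|\mathbf q\|_2\le\|\mathbf A\mathbf q\|_2\le\|\mathbf e\|_2$. The noise coefficient in (3), and hence $\gamma$ in the theorem, may therefore be replaced by $1/\sqrt{1-\delta_{2K}}$. This is no larger than either expression in [6].

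## V. Comparison with the Earlier Proof

In place of (3), the proof in [6] quotes the estimate

$$\|\tilde{\mathbf x}-\mathbf x\|_2\le\rho\,\|\mathbf x_{\overline U}\|_2+\gamma\|\mathbf e\|_2. \tag{7}$$

With $\mathbf d=\tilde{\mathbf x}-\mathbf x$, the standard derivation of (7) has four steps (see [3], [9, Lemmas 1, 2, 4 and 5], and the variant in [10, Lemmas 3.1 and 3.2]).

1. The normal equations are rearranged as $\mathbf d_U=((\mathbf I-\mathbf A^{\mathsf T}\mathbf A)\mathbf d)_U+(\mathbf A^{\mathsf T}\mathbf e)_U$.
2. The RIP is recast as an operator norm bound on submatrices of $\mathbf I-\mathbf A^{\mathsf T}\mathbf A$, which controls the first term.
3. A duality argument controls the second term.
4. The resulting inequality $\|\mathbf d\|_2^2\le\|\mathbf x_{\overline U}\|_2^2+(\delta\|\mathbf d\|_2+\sqrt{1+\delta_{2K}}\,\|\mathbf e\|_2)^2$ is solved for $\|\mathbf d\|_2$, and the larger root is estimated to separate signal from noise.

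The reflection replaces all four steps. It uses optimality along a single line, never involves $\mathbf A^{\mathsf T}$, and bounds the error explicitly.

Minimality alone would give (4) with $\tilde{\mathbf x}$ in place of $\mathbf w$, a familiar type of bound (see, e.g., [14]). That is too weak for the theorem, because its noise coefficient at $\delta=0$ is $2$ where $1$ is needed. The point of Lemma 4.2 is that the same easy bound holds at $\mathbf w$, twice as far from $\mathbf x_U$, so passing to the midpoint halves the noise term.

The first coefficient in (3) exceeds that in (7) by the factor $\sqrt{3/2}$. This is recovered exactly at the first thresholding stage. There [6] pays $\sqrt3$ for the whole error of $H_{2K}(\mathbf v^n)$, whereas only the missed part $\mathbf x_{\overline{U^n}}$ matters, and that costs $\sqrt2$. We do not claim that the constants in (5) are optimal. Combining (7) with the tight thresholding bounds of [15], [10] lowers the factor $3$, at the price of a longer argument.

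## VI. Conclusion

For $\delta_{3K}<1$ and participants that satisfy (1) at every iteration, the CCCSA error bound follows from a one-line thresholding estimate, one reflection and the convexity of a ball. The reflection lemma does not depend on how the support was selected, so it applies to any pursuit step on at most $2K$ indices.
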